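# Learning SYK Hamiltonians from a small subsystem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a dense Sachdev–Ye–Kitaev (SYK) Hamiltonian on $n$ Majorana fermions can be learned from a vanishing fraction of its thermal state. Fix $\delta>0$ and *any constant temperature*. Given copies of the reduced Gibbs state on $n^\delta$ fermions, a polynomial-time algorithm recovers the whole coupling tensor to inverse-polynomial relative error, up to the unavoidable rotation of the unobserved fermions. Almost all of the recovered couplings involve no observed fermion. The algorithm uses $n^{O(1/\delta)}$ copies, and we prove that $n^{\Omega(1/\delta)}$ are necessary.

## 1 Introduction

Hamiltonian learning asks for the interactions of a quantum system, given copies of its thermal state. For bounded-degree Hamiltonians there are efficient algorithms at every constant temperature [AAKS20, HKT22, BLMT24]. Anshu, Arunachalam, Chen and Hwang [AACH26] began the study of this problem for the SYK model [SY93, MS16],
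$$
H(g)=\sigma\sum_{I\in\binom{[n]}4}g_I\Gamma_I,\qquad \sigma=\sqrt{6/n^3}.
$$
Here $\Gamma_I$ is the ordered product of the Majorana operators $\psi_a$, $a\in I$, and the $m=\binom n4$ couplings $g_I$ are independent standard Gaussians. They proved polynomial sample complexity at every constant temperature and gave a quasipolynomial-time algorithm at high temperature. Schmidhuber and Zlokapa [SZ26] then obtained polynomial time at every constant temperature.

These algorithms measure every fermion, and the all-to-all connectivity is the difficulty they overcome. The same connectivity, however, puts every fermion in contact with every other. This suggests a stronger question.

> *Can the whole SYK Hamiltonian be learned efficiently from the thermal state of a tiny subsystem?*

For a contiguous region of a lattice at high temperature the answer is no, because distant couplings have exponentially small influence. For classical graphical models, hidden variables can make learning as hard as learning sparse parities with noise [BKM19]. We show that for SYK the answer is yes, and we determine how small the subsystem can be.

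### 1.1 Main result

Let $n$ be even and let $k$ be the least even integer with $k\ge n^\delta$. We call $\psi_1,\dots,\psi_k$ *visible* and the other fermions *hidden*. The learner knows $n$ and receives copies of $\rho_{[k]}$, the restriction of the Gibbs state to the visible fermions. In the Jordan–Wigner representation this is the state of the first $k/2$ qubits.

View $g$ as an antisymmetric tensor, on which $O\in O(n)$ acts by $O^{\otimes4}$. Rotating the hidden fermions does not change $\rho_{[k]}$, so we measure the error by
$$
\operatorname{dist}(\hat g,g)=\min_{O\in O(n-k)}\frac{\|\hat g-O\cdot g\|_2}{\sqrt m}.
$$

**Polynomial-time learning.**

**Theorem 1.1.** *Fix $\beta>0$ and $0<\delta\le1/2$. For $\zeta\in(0,1/2)$ and all sufficiently large $n$, there is an algorithm whose sample complexity and running time are $n^{O(1/\delta)}\log(1/\zeta)$, with the following guarantee. With probability at least $1-n^{-10}$ over $g$, given copies of $\rho_{[k]}$ at inverse temperature $\beta$, it outputs $\hat g$ such that*
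$$
\operatorname{dist}(\hat g,g)\le n^{-\delta/2}(\log n)^{O_{\beta,\delta}(1)}
$$
*with probability at least $1-\zeta$ over the measurements. The constant in $O(1/\delta)$ is absolute.*

The algorithm measures one Pauli observable on each copy, and the rest is classical linear algebra. At most a $4k/n$ fraction of the couplings touch a visible fermion, so the error is dominated by interactions among four hidden fermions.

**A matching lower bound.**

**Theorem 1.2.** *Fix $0<\delta\le1/4$. For all sufficiently large $n$ and every $\beta$, any procedure that achieves $\operatorname{dist}(\hat g,g)\le1/2$ with probability at least $1/2$, over $g$ and the measurements, uses at least $n^{1/(3\delta)}$ copies of $\rho_{[k]}$. This holds for arbitrary joint measurements, and even if the minimum in $\operatorname{dist}$ is taken over $O(n)$.*

Thus the sample complexity is $n^{\Theta(1/\delta)}$. In particular, SYK can be learned up to a change of basis with polynomial resources exactly when $n^{\Omega(1)}$ fermions are visible.

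### 1.2 Proof overview

#### 1.2.1 Cumulants are sums over trees

The quartic expectations used in [AACH26, SZ26] give only $O(k^4)$ numbers, so we go to a higher order $d=\Theta(1/\delta)$. Moments of this order are dominated by products of visible couplings. We remove these by passing to cumulants.

We prove that a cumulant of order $d$ is, up to relative error about $n^{-1/2}$, a linear combination of *tree polynomials*. In a tree polynomial each vertex carries a copy of $g$, the leaves carry visible indices, and the internal edges are summed over all $n$ fermions. The products that must cancel are larger than the trees by high powers of $n$, so the proof needs Gaussian-scale bounds on all moments of the SYK collective field. We obtain these at every temperature from reflection positivity.

#### 1.2.2 Trees embed the hidden fermions

A tree with $\ell$ visible leaves and one further leaf $e$ assigns a vector in $\mathbb R^{k^\ell}$ to each fermion $e$. The simplest example is $(g_{abce})_{a,b,c\le k}$. When $k^\ell\gg n$, these $n$ vectors are close to orthonormal.

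Take $d=4\ell$ and regard the cumulants as a tensor with four legs, each made of $\ell$ indices. A tree that has no single edge separating a leg from the rest has small operator norm across that leg. Projecting each leg onto its top singular vectors therefore keeps only *stars*: four subtrees attached to one central vertex. The central vertex carries the full tensor $g$, and the subtrees only change its basis.

#### 1.2.3 Removing the multiplicity

There are several shapes of subtree, so the projection returns $g\otimes c$ in an unknown basis, where $c$ is a tensor of constant size. We show that $c=\int_0^1f(t)^{\otimes4}dt$ for a nonzero real vector function $f$. This positivity prevents the signal from vanishing at any temperature. It also lets a spectral step reduce the dimension of $c$ repeatedly until $c$ is a scalar.

## 2 Discussion

**The context of our results.** Local measurements of a stationary state can reveal the terms in or next to the measured region [QR17, BAL18]. Methods that reach distant couplings through a small probe [BM09, CCH25, LXG+26] use real-time dynamics. Our learner sees only an equilibrium state. To our knowledge, Theorem 1.1 is the first recovery guarantee for SYK with hidden fermions.

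Our analysis builds on several earlier ideas. Expanding thermal expectations in Hermite polynomials constrained by symmetry comes from [AACH26]. Swingle [Swi26] proposed, at a physics level of rigor, diagrammatic rules for a single SYK instance, and our tree formula agrees with them. He [He26] derived the Schwinger–Dyson free energy at all temperatures. Schmidhuber and Zlokapa [SZ26] proved concentration around the Schwinger–Dyson solution by a quantum cavity method, using the Grassmann formalism that we also use. That concentration phenomenon is therefore not new. Appendix A gives a different, self-contained proof of the form we need, based on chessboard estimates [FILS78].

The norm bounds in Section 4 follow the theory of graph matrices and matrix chaoses [AMP16, BLNH24]. The projection step is a truncated higher-order singular value decomposition [DDV00].

**Limitations.** With access to all fermions, [SZ26] reach error $n^{-c}$ for every $c<1$, which is better than our $n^{-\delta/2}$. We do not know whether a subsystem allows arbitrary inverse-polynomial accuracy. Appendix A uses compactness, so our threshold on $n$ is not explicit in $\beta$. We treat only the quartic model.

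## 3 Preliminaries

### 3.1 Definitions

The Majorana operators satisfy $\{\psi_a,\psi_b\}=2\delta_{ab}$, and $\operatorname{Tr}$ is the normalized trace. We write
$$
Z=\operatorname{Tr}e^{-\beta H},\qquad \rho=e^{-\beta H}/Z,\qquad \mu_S=\operatorname{Tr}(\rho\Gamma_S).
$$
The operator $\rho$ is Hermitian and is a real combination of even monomials. Hence $\mu_S$ is real and vanishes unless $4$ divides $|S|$.

Let $\eta_1,\dots,\eta_k$ be anticommuting variables, with ordered products $\eta_S$. For distinct visible indices, the *cumulant* $\kappa(a_1,\dots,a_d)$ is the coefficient of $\eta_{a_1}\cdots\eta_{a_d}$ in $\log\sum_{S\subseteq[k]}\mu_S\eta_S$. We set it to zero if an index repeats.

Constants $C$ may depend on $\beta$, $\delta$ and other fixed parameters, and $\tilde O$ also hides powers of $\log n$. An event holds *with high probability* (w.h.p.) if, for each fixed $K$, it fails with probability at most $n^{-K}$ for large $n$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. For a tensor $Y$ with four legs, $Y_{(i)}$ is the matrix whose rows are indexed by leg $i$, and $Y_{(12)}$ the matrix whose rows are indexed by legs 1 and 2.

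### 3.2 Standard results

We use the following facts.

**(F1) Hypercontractivity.** If $P$ is a Gaussian polynomial of bounded degree with values in a normed space, then $(\mathbb E\|P\|^p)^{1/p}\le C_p\,\mathbb E\|P\|$, and w.h.p. $\|P\|=\tilde O(\mathbb E\|P\|)$.

**(F2) Matrix chaos** [BLNH24, Theorems 2.1 and 2.4]. Let $M=\sum z_{i_1}\cdots z_{i_q}B_{i_1\dots i_q}$, summed over distinct indices, where the $z_i$ are independent standard Gaussians, $q$ is fixed and all dimensions are polynomial in $n$. Adjoin each of $i_1,\dots,i_q$ to either the row index or the column index of $B$. Then $\mathbb E\|M\|$ is at most $\tilde O(1)$ times the largest norm of the resulting matrices.

**(F3) Davis–Kahan** [YWS15, Theorem 2]. Let $M,\hat M$ be symmetric, and let the columns of $J,\hat J$ be their top $p$ orthonormal eigenvectors. If the $p$th and $(p+1)$st eigenvalues of $M$ differ by $\gamma>0$, then $\|\hat JO-J\|_F\le2^{3/2}\|\hat M-M\|_F/\gamma$ for some orthogonal $O$.

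**(F4) Widder's theorem** [Wid41, Chapter VI]. If $f$ is continuous on an open interval and all matrices $[f(t_i+t_j)]$ with arguments in the interval are positive semidefinite, then $f(t)=\int_{\mathbb R}e^{-\lambda t}d\varrho(\lambda)$ for a positive measure $\varrho$.

**(F5) Bochner–Raikov.** A positive functional on a unital commutative Banach algebra with an isometric involution is the integral of Hermitian characters against a finite positive measure.

The next lemma plays the role of the commutation index bounds of [HO22, ACKK24]. For quartic Gibbs states it has a short proof. On two copies of the Hilbert space put $\omega=\rho\otimes\bar\rho$ and $\chi_a=\psi_a\otimes\bar\psi_a$. The $\chi_a$ are commuting Hermitian involutions.

**Lemma 3.1.** *For real $x$, $\sum_{S\subseteq[n]}x^{|S|}\mu_S^2\le(1+x^2)^{n/2}$. Consequently, with $R=\sum_a\chi_a$,*
$$
\sum_{|S|=j}\mu_S^2\le(en/j)^{j/2},\qquad \operatorname{Tr}\big(\omega e^{R^2/8n}\big)\le\sqrt2 .
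$$

*Proof.* The sum equals $\operatorname{Tr}(\omega\prod_a(1+x\chi_a))$. Only powers of $x^4$ occur, so we may replace $x$ by $ix$, and $\|1+ix\chi_a\|=\sqrt{1+x^2}$. Taking $x^2=j/n$ gives the second bound. Taking $x=\tanh y$ gives $\operatorname{Tr}(\omega e^{yR})\le(\cosh2y)^{n/2}\le e^{ny^2}$. Average this over $y\sim\mathcal N(0,1/4n)$ to get the third. ∎

## 4 Tree polynomials

Our graphs have vertices of degree four and dangling edges, called *leaves*. We fix an order of the edges at each vertex. A labeling of the edges by $[n]$ then gives a monomial, with a factor $g_{abcd}$ for each vertex whose edges are labeled $a,b,c,d$.

A tree $T$ with $V$ vertices has $V-1$ internal edges and $d=2V+2$ leaves, which we number. Given leaf labels $\mathbf a\in[n]^d$, let $g_T(\mathbf a)$ be the sum of the monomials over all extensions of $\mathbf a$ to an injective labeling. It is zero if $\mathbf a$ has a repetition. For fixed $\mathbf a$, such a monomial determines the tree and its labeling, so these monomials are orthonormal.

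**Lemma 4.1 (Coincidences).** *Fix a tree with $V$ vertices and distinct leaf labels. Fix a partition of its edges that is not the partition into singletons. The sum of the monomials over labelings whose pattern of equalities is exactly this partition has $L^2$ norm $O(n^{(V-2)/2})$.*

*Proof.* We may assume that each vertex meets four different classes, which form a hyperedge. Suppose $h_1$ distinct hyperedges occur an odd number of times and $h_2$ an even number of times. Then $h_1+2h_2\le V$. The class of a leaf has odd degree, so it lies in an odd hyperedge. Among the other classes, let $p$ lie in an odd hyperedge and let $i$ be the number that do not.

Two monomials are orthogonal unless their odd hyperedges have the same labels. So the second moment is $O(n^{p+2i})$.

The hypergraph is connected, so $d+p+i\le3(h_1+h_2)+1$. Order the even hyperedges so that each meets an odd one or an earlier one. This shows $i\le3h_2$. Adding the two bounds,
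$$
p+2i\le3(h_1+2h_2)+1-d\le V-1 .
$$
Suppose equality holds. If $h_2=0$, then $p=V-1$ and all classes are singletons, which is excluded. If $h_2>0$, the last even hyperedge occurs exactly twice and has three classes that occur nowhere else. Its two vertices are then joined by three edges, which is impossible in a tree. So $p+2i\le V-2$. ∎

Now take any fixed graph, split its leaves into row leaves and column leaves, and give each edge $e$ a set $L_e\subseteq[n]$ of allowed labels. A *cut* places each vertex on the row side or the column side. Its *weight* is the product of $|L_e|$ over the edges, leaves included, that join the two sides.

**Lemma 4.2 (Cuts).** *Let $M$ be the matrix obtained by summing the monomials over any fixed set of allowed labelings in which different vertices receive different sets of labels. Then w.h.p.*
$$
\|M\|^2=\tilde O\left(\frac{\prod_e|L_e|}{\text{minimum weight of a cut}}\right),
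$$
*and the corresponding bound holds for every fixed moment.*

*Proof.* Write $g_{abcd}=24^{-1/2}\sum_{\pi\in S_4}\operatorname{sgn}(\pi)z_{\pi(abcd)}$ with an array $z$ of independent Gaussians. Then $M$ is a bounded combination of chaoses as in (F2), with coefficients in $\{0,1\}$.

Each matrix in (F2) corresponds to a cut. It is entrywise dominated by the matrix built from all allowed labelings. The latter is a direct sum of all-ones blocks of equal size, one for each labeling of the cut edges. Its squared norm is the number of entries in one block. Now apply (F2) and (F1). ∎

Let $\bar g=g/n^2\in(\mathbb R^n)^{\otimes4}$. For a tensor $Y$, define a map on matrices by
$$
\mathcal E_Y(M)_{aa'}=\sum_{b,b',c,d}Y_{abcd}Y_{a'b'cd}M_{bb'} .
$$

**Lemma 4.3.** *W.h.p., $\|\bar g\|_F=1+O(1/n)$, all $n$ singular values of $\bar g_{(1)}$ are $(1+o(1))n^{-1/2}$, and $\|\bar g_{(12)}\|=O(1/n)$. Moreover $n\mathcal E_{\bar g}$ is within $\tilde O(1/n)$, in operator norm, of the orthogonal projection onto multiples of the identity matrix.*

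*Proof.* The first claim is a chi-square bound. By (F1), the entries of $g_{(1)}g_{(1)}^\top$ are $(n-1)(n-2)(n-3)\delta_{aa'}+\tilde O(n^{3/2})$, which gives the second. The matrix $g_{(12)}$ is a combination of 24 Gaussian matrices of size $n^2\times n^2$, which gives the third.

For the last claim, index $\mathcal E_g$ by rows $(a,a')$ and columns $(b,b')$. The nonzero entries with $\{a,b\}=\{a',b'\}$ are $\pm n^2+\tilde O(n)$. Those with $a=a'$ give $n^3$ times the projection, up to norm $\tilde O(n^2)$. Those with $a=b'$ occupy at most one position in each row and column. The remaining entries form a matrix of norm $\tilde O(n^2)$ by Lemma 4.2, since there are six edges and every cut contains at least two. ∎

## 5 Cumulants at all temperatures

### 5.1 Annealed correlations

Introduce anticommuting symbols $\psi_a(t)$ with $\psi_a(t+1)=-\psi_a(t)$. For $0\le t_1<\dots<t_p<1$ put
$$
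[\psi_{a_1}(t_1)\cdots\psi_{a_p}(t_p)]_g=\operatorname{Tr}\big(e^{-t_1\beta H}\psi_{a_1}e^{-(t_2-t_1)\beta H}\cdots\psi_{a_p}e^{-(1-t_p)\beta H}\big).
$$
Extend this by antisymmetry. When times coincide, average over all ways of breaking the ties. Define
$$
\langle F\rangle=\mathbb E[F]_g/\mathbb EZ .
$$
By the Schatten–Hölder inequality, $|\langle F\rangle|\le1$ for every monomial $F$.

Let $H(t)$ and $\Gamma_I(t)$ denote $H$ and $\Gamma_I$ written in the symbols $\psi_a(t)$. The Dyson series reads
$$
[F]_g=\big[Fe^{-\beta\int_0^1H(t)dt}\big]_0. \tag{1}
$$
The free functional $[\,\cdot\,]_0$ obeys Wick's rule with propagator $\delta_{ab}G_0(s,t)$, where $G_0(s,t)=\operatorname{sgn}(t-s)$ for $|t-s|<1$.

The law of $g$ is $O(n)$-invariant, and invariant tensors are spanned by pairings. So for $p\le n$,
$$
\langle\psi_{a_1}(t_1)\cdots\psi_{a_{2p}}(t_{2p})\rangle=\sum_{\pi}\operatorname{sgn}(\pi)\Big(\prod_{(i,j)\in\pi}\delta_{a_ia_j}\Big)\,C_p\big((t_i,t_j)_{(i,j)\in\pi}\big). \tag{2}
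$$
Here $\pi$ runs over perfect matchings, and $C_p(x_1,\dots,x_p)=\langle\prod_{a=1}^p\psi_a(s_a)\psi_a(t_a)\rangle$ for $x_a=(s_a,t_a)$. We call a pair of times a *chord*.

**Proposition 5.1.** *For every $\beta>0$ there is a real antisymmetric kernel $G(s,t)=G(t-s)$, independent of $n$, with the following properties. It is antiperiodic, it satisfies $0<G(t)\le1$ on $(0,1)$, and its integral operator on $L^2[0,1]$ is injective. For every fixed $p$,*
$$
C_p(x_1,\dots,x_p)=\sum_{B\subseteq[p]}\Delta_{|B|}(x_B)\prod_{j\notin B}G(x_j),
$$
*where $\Delta_0=1$ and $\sup|\Delta_q|=O(n^{-q/2})$.*

The proof is in Appendix A.

### 5.2 Hermite tails

Let $W_S=\operatorname{Tr}(\Gamma_Se^{-\beta H})/\mathbb EZ$, and let $\Pi_r$ project onto Hermite degree $r$ in $g$.

**Lemma 5.2.** *For each fixed $r$, $\|\Pi_{\ge r}W_S\|_{L^2}=O(n^{-r/2})$, uniformly in $S$.*

*Proof.* By (1),
$$
\partial_{I_1}\cdots\partial_{I_j}W_S=\frac{(-\beta\sigma)^j}{\mathbb EZ}\int_{[0,1]^j}[\Gamma_S(0)\Gamma_{I_1}(t_1)\cdots\Gamma_{I_j}(t_j)]_g\,dt. \tag{3}
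$$
The mean of (3) is at most $(\beta\sigma)^j$ in modulus. By sign symmetry it vanishes unless $I_1\triangle\cdots\triangle I_j=S$. The number of such tuples is at most $\mathbb E_x|\sum_I\prod_{a\in I}x_a|^j$ for uniform signs $x$, and this is at most $(j^2\sqrt m)^j$ by Bonami's inequality. Therefore
$$
\|\Pi_jW_S\|_{L^2}^2=\frac1{j!}\|\mathbb E\nabla^jW_S\|_F^2\le(Cj/n)^j. \tag{4}
$$

For large $j$ we use a second bound. Apply Jensen's inequality to the time integral in (3), and write each squared modulus as a trace on the doubled space. Put $H_2=H\otimes1+1\otimes\bar H$, $\Omega=\sum_{|I|=4}\prod_{a\in I}\chi_a$ and $y=1/(2\beta^2)$. Summing the Dyson series and applying the Golden–Thompson inequality gives
$$
(\mathbb EZ)^2\sum_j\frac{y^j}{j!}\|\nabla^jW_S\|_F^2\le\operatorname{Tr}e^{-\beta H_2+\sigma^2\Omega/2}\le Z^2\operatorname{Tr}\big(\omega e^{\sigma^2\Omega/2}\big).
$$
We have $24\Omega=R^4-(6n-8)R^2+3n(n-2)\le n^2(R^2+3)$. So the last trace is at most $2$ by Lemma 3.1.

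The same lemma gives $\|\nabla\log Z\|_2^2=O(1/n)$, so $\mathbb EZ^2\le C(\mathbb EZ)^2$ by Gaussian concentration. Taking expectations,
$$
\sum_j(1+y)^j\|\Pi_jW_S\|_{L^2}^2=\sum_j\frac{y^j}{j!}\,\mathbb E\|\nabla^jW_S\|_F^2\le C .
$$
Use this for $j>\sqrt n$, and use (4) for $r\le j\le\sqrt n$. ∎

### 5.3 The tree formula

Fix an odd $\ell\ge3$. Put $v=(\ell-1)/2$, $d=4\ell$ and $V=4v+1$, so that $d=2V+2$. Split the leaves $1,\dots,d$ into four consecutive *blocks* of length $\ell$.

Let $\mathcal T$ be the set of *rooted trees*, which have $\ell$ numbered leaves and one more leaf, the root. Each has $v$ vertices. A tree with $d$ leaves is *$i$-separated* if one edge separates block $i$ from the other leaves. That edge cuts off a rooted tree $T_i\in\mathcal T$. If this holds for all four blocks, exactly one vertex remains, and we call the tree a *star*.

**Theorem 5.3.** *There are real numbers $c_T$, independent of $n$, such that w.h.p., for all $\mathbf a\in[k]^d$,*
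$$
\kappa(\mathbf a)=-(\beta\sigma)^V\sum_Tc_T\,g_T(\mathbf a)+\tilde O(n^{-d/2}). \tag{5}
$$
*The sum is over trees with $d$ numbered leaves. Moreover, there is a bounded function $f:(0,1)\to\mathbb R^{\mathcal T}$, not almost everywhere zero, such that:*

1. *for a star, $c_T=\int_0^1f_{T_1}f_{T_2}f_{T_3}f_{T_4}\,dt$;*
2. *for an $i$-separated tree, $c_T=\int_0^1f_{T_i}(t)\,u(t)\,dt$, where $u$ depends only on the rest of the tree.*

The product $c_Tg_T$ does not depend on the edge orders. In items 1 and 2 we use the orders inherited from $\mathcal T$, and the order $1,2,3,4$ at the center of a star.

*Proof.* **Diagrams.** Let
$$
\mathcal W=\big[e^{\sum_{a\le k}\psi_a(0)\eta_a}\big]_g\big/\mathbb EZ=W_\varnothing\sum_{S\subseteq[k]}\mu_S\eta_S,
$$
where the $\eta$'s anticommute with the $\psi$'s. The cumulants are coefficients of $\log\mathcal W$. By (3),
$$
\Pi_r\mathcal W=\frac1{r!}\Big\langle{:}\Big(-\beta\int_0^1H(t)dt\Big)^r{:}\ e^{\sum_a\psi_a(0)\eta_a}\Big\rangle .
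$$
The colons denote Wick ordering of the explicit couplings, and $\langle\cdot\rangle$ acts only on the $\psi$'s. In particular $\Pi_0\mathcal W=1$.

Apply (2) and Proposition 5.1. The result is a sum over *diagrams*: graphs with $r$ vertices, with a source $\eta$ at each leaf and a set $B$ of *marked* edges. Each unmarked edge carries $G$, and the marked edges jointly carry $\Delta_{|B|}$. Vertex times are integrated and edge labels are summed. An edge between two sources gives zero, because $\eta_a^2=0$.

Consider the formal series $\mathcal W(z)=\sum_rz^r\Pi_r\mathcal W$. By the product rule for Wick polynomials, $\mathcal W(z)^N$ is a sum over *configurations*. A configuration consists of a diagram, an assignment of its components to $N$ replicas, and a partial matching of vertices in different replicas. The two couplings of each matched pair are replaced by their covariance, which is a signed sum of products of four Kronecker deltas. The remaining couplings are Wick ordered together.

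**Power counting.** Fix $d$ distinct source labels and one term of each covariance. Suppose the configuration has $r$ vertices, of which $r'$ are unmatched. The deltas join edges into strands and closed loops, and each loop gives a factor $n$. A strand between two sources gives zero. Otherwise $(4r'-d)/2$ strands carry a summed label. A Wick polynomial of bounded degree has $L^2$ norm at most a constant times the Euclidean norm of its coefficients. So the configuration has $L^2$ norm at most
$$
C\,\sigma^r\,n^{-|B|/2}\,n^{r'-d/4}\,n^{\#\text{loops}}.
$$

For component $i$, let $x_i$ be its number of vertices minus its number of internal edges. Then $x_i\le1$, with equality only for trees, and $\sum_ix_i=d/2-r$. Let $b_i$ count its marked edges, $q_i$ its matched vertices, and $e_i$ its edges with both ends at matched vertices. A matched pair lies in two different components, so each loop uses at least two such edges. The norm is thus at most
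$$
C\,n^{-d/2}\prod_in^{(x_i-b_i)/2-(q_i-e_i/2)}. \tag{6}
$$
Always $e_i\le2q_i$, and in a tree with $q_i\ge1$ we have $e_i\le q_i-1$. Hence every factor in (6) is at most $1$, except that of a *free tree*, meaning a tree component with no marked edge and no matched vertex.

**Taking the logarithm.** Vertices and source terms are even, so signs factor over components. The weight of a free tree factors out of its configuration, and the tree may lie in any replica. Let $\mathcal S(z)$ be the sum over single free trees, and let $\mathcal R_N(z)$ be the sum over configurations with no free tree. The exponential formula gives
$$
\mathcal W(z)^N=\exp_\diamond\big(N\mathcal S(z)\big)\diamond\mathcal R_N(z),
$$
where $\diamond$ is the Wick product.

A given partition of the components into $j$ replicas arises from $N(N-1)\cdots(N-j+1)$ assignments. So each coefficient of $\mathcal R_N$ is a polynomial in $N$, and $\mathcal R_0=1$. Differentiating at $N=0$,
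$$
\log\mathcal W(z)=\mathcal S(z)+\partial_N\mathcal R_N(z)\big|_{N=0}.
$$
By (6), for fixed $r$ and $|S|=d$, the coefficient of $z^r\eta_S$ in the last term has $L^2$ norm $O(n^{-d/2})$.

In $\mathcal S$, each tree with $d$ leaves has $O(n^{V-2})$ noninjective labelings. Being Wick ordered, they contribute $O(\sigma^Vn^{(V-2)/2})=O(n^{-d/2})$ in $L^2$. The injective labelings give the sum in (5).

**Removing the formal variable.** Choose a large constant $r_0$. By Lemma 5.2, (F1) and Markov's inequality, w.h.p. all visible sets with $|S|\le d$ satisfy
$$
|\Pi_rW_S|=\tilde O(n^{-r/2})\quad(r\le r_0),\qquad|\Pi_{>r_0}W_S|\le n^{-d}.
$$
A cumulant is a fixed smooth function of boundedly many $W_S$, near the point where $W_\varnothing=1$ and the others vanish. By Taylor's theorem it equals, up to $\tilde O(n^{-d/2})$, the sum of its coefficients in $\log\mathcal W(z)$ through order $z^d$. Another application of (F1) proves (5).

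**The coefficients.** Let a rooted tree $T$ with leaf labels $A$ be attached to a symbol $\psi_e(t)$. Its vertices and sources form an even element, which can be moved next to that symbol. Contracting it therefore replaces $\psi_e(t)$, in place, by
$$
(\beta\sigma)^vf_T(t)\,\eta_A
$$
times the couplings of $T$. Up to a sign depending only on $T$, the number $f_T(t)$ is the integral over vertex times of the product of $G$ over the edges, with the root at time $t$ and the other leaves at time $0$. This gives item 2.

Making four such replacements in $-\beta H(t)=-\frac{\beta\sigma}{24}\sum g_{abcd}\psi_a(t)\psi_b(t)\psi_c(t)\psi_d(t)$, in all $24$ ways, gives item 1.

Finally, take $T$ whose vertices lie on a path starting at the root. Then $\pm f_T$ is obtained from $G(t)$ by applying $v$ times the map $\varphi\mapsto\int_0^1G(\cdot,s)G(s)^2\varphi(s)ds$. This map is injective by Proposition 5.1, so $f_T\ne0$. ∎

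## 6 Time-efficient algorithm

Let $\ell$ be the least odd integer with $\ell\ge2+1/\delta$. Choose $\ell$ disjoint groups of $k_0=\lfloor k/\ell\rfloor$ visible indices, and let $\mathcal A$ be their Cartesian product. For large $n$ we have $k_0^{\ell-1}\ge n$.

Write $Y\approx Y'$ if w.h.p. $\|Y-Y'\|_F=\tilde O(k^{-1/2})$. Define tensors on $(\mathbb R^{\mathcal A})^{\otimes4}$ by
$$
X_T=\frac{g_T}{n^{2v}k_0^{2\ell}},\qquad X=-\frac{\hat\kappa}{(\beta\sigma)^Vn^{2v}k_0^{2\ell}} .
$$
Here $\hat\kappa$ is any antisymmetric estimate of $\kappa$ with entrywise error $O(n^{-d/2})$. Since $\ell$ is odd, $X$ is antisymmetric in its four legs. Since $\sigma^Vn^{2v}=\Theta(n^{-(d-1)/2})$, Theorem 5.3 gives
$$
X\approx\sum_Tc_TX_T. \tag{7}
$$

Let $\mathcal V\subseteq\mathbb R^{\mathcal T}$ be the smallest subspace containing $f(t)$ for almost every $t$. Put $w=\dim\mathcal V\ge1$ and $c=\int_0^1f(t)^{\otimes4}dt$. By compactness of the unit sphere there is a constant $\alpha>0$ with
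$$
c(u,u,u,u)\ge\alpha,\qquad c(u,u,u',u')\ge0\qquad\text{for all unit }u,u'\in\mathcal V. \tag{8}
$$
By telescoping and Lemma 4.3, matrices $B,B'$ of norm $\tilde O(1)$ satisfy
$$
\|(B^{\otimes4}-B'^{\otimes4})(\bar g\otimes c)\|_F\le\tilde O(n^{-1/2})\,\|B-B'\|_F. \tag{9}
$$

**Definition 6.1.** An *encoding of multiplicity $j$* is an antisymmetric tensor $Y\in(\mathbb R^{nj})^{\otimes4}$ such that $Y\approx O^{\otimes4}(\bar g\otimes c|_{\mathcal V'})$ for some $j$-dimensional subspace $\mathcal V'\subseteq\mathcal V$ and some orthogonal map $O:\mathbb R^n\otimes\mathcal V'\to\mathbb R^{nj}$.

Our goal is an encoding of multiplicity one.

### 6.1 Embedding the hidden fermions

Define $U:\mathbb R^n\otimes\mathbb R^{\mathcal T}\to\mathbb R^{\mathcal A}$ by
$$
U_{A,(e,T)}=g_T(A,e)\big/\sqrt{n^{v-1}k_0^\ell},
$$
where $e$ labels the root. For a visible index $a$, let $U_a$ consist of the rows $A$ that contain $a$.

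**Lemma 6.2.** *W.h.p., $\|U\|=\tilde O(1)$ and $\max_a\|U_a\|^2=\tilde O(1/k)$. Moreover $\|U-J\|_F=\tilde O(\sqrt{n/k})$ for some isometry $J$.*

*Proof.* A cut of a rooted tree contains the root, an internal edge, or all numbered leaves. Its weight is at least $n$, even when one leaf has a fixed label. Lemma 4.2 gives the first two claims.

Orthonormality of the monomials gives $\mathbb E\|U\|_F^2=n|\mathcal T|(1+O(1/n))$. Next we bound $\mathbb E\|UU^\top\|_F^2$.

For disjoint $A,A'$, the sum $\sum_eg_T(A,e)g_T(A',e)$ is the polynomial of the tree made by joining two copies of $T$ at their roots, plus terms covered by Lemma 4.1. Different $T$ give different joined trees. So disjoint pairs contribute at most $n|\mathcal T|(1+O(n^{-1/2}))$. The other pairs contribute at most
$$
\mathbb E\sum_a\|U_aU_a^\top\|_F^2\le\ell\,\mathbb E\big[\max_a\|U_a\|^2\,\|U\|_F^2\big]=\tilde O(n/k).
$$
Since $k=O(\sqrt n)$,
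$$
\mathbb E\|U^\top U-I\|_F^2=\mathbb E\|UU^\top\|_F^2-2\,\mathbb E\|U\|_F^2+n|\mathcal T|=\tilde O(n/k).
$$
The polar factor $J$ of $U$ satisfies $\|U-J\|_F\le\|U^\top U-I\|_F$. Apply (F1). ∎

**Lemma 6.3 (Projection).** *W.h.p., $X_{(1)}$ has $(w+o(1))n$ singular values above $n^{-1/2}/\log n$. If the columns of $\hat J$ are its top $nw$ left singular vectors, then $(\hat J^\top)^{\otimes4}X$ is an encoding of multiplicity $w$.*

*Proof.* Let $P$ project onto $U(\mathbb R^n\otimes\mathcal V)$. We examine the terms of (7).

**Trees that are not $i$-separated.** Take block $i$ as the rows. Every cut contains two internal edges, or one internal edge and a leaf, or at least $\ell$ leaves. Its weight is therefore at least $nk_0$, and Lemma 4.2 gives
$$
\|(X_T)_{(i)}\|=\tilde O\big((nk)^{-1/2}\big). \tag{10}
$$

**Trees that are $i$-separated.** Let $T'$ be the rest of the tree. Put $U'_{e,\mathbf b}=g_{T'}(e,\mathbf b)/\sqrt{n^{3v+1}k_0^{3\ell}}$ for $\mathbf b\in\mathcal A^3$, so that $\|U'\|_F=\tilde O(1)$. Let $U^{T_i}$ be the $n$ columns of $U$ that belong to $T_i$. We claim that $(X_T)_{(i)}\approx U^{T_i}U'$.

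On entries with distinct leaf labels this follows from Lemma 4.1. Both sides vanish if $\mathbf b$ has a repetition. On the remaining entries the row shares an index with $\mathbf b$. There the left side vanishes, and the right side has squared norm at most $3\ell\max_a\|U_a\|^2\|U'\|_F^2=\tilde O(1/k)$. This proves the claim.

By item 2 of Theorem 5.3, for fixed $T'$ the coefficients $c_T$ form a vector in $\mathcal V$. So the sum of the matrices $c_TU^{T_i}U'$ has its columns in the range of $P$. With (10), this gives
$$
(I-P)X_{(i)}=B_i+B_i',\qquad\|B_i\|=\tilde O((nk)^{-1/2}),\quad\|B_i'\|_F=\tilde O(k^{-1/2}). \tag{11}
$$

**Stars.** For a star, $X_T\approx(U^{T_1}\otimes\cdots\otimes U^{T_4})\bar g$. Indeed, Lemma 4.1 handles distinct leaf labels. On the other entries the right side has squared norm at most $6\sum_a\|U_a\|^4\|U\|^4\|\bar g\|_F^2=\tilde O(1/k)$.

Since $P$ has rank at most $nw$, (10) gives $P^{\otimes4}X_T\approx0$ for every tree that is not a star. By item 1 of Theorem 5.3, Lemma 6.2 and (9),
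$$
P^{\otimes4}X\approx U^{\otimes4}(\bar g\otimes c)\approx Y_0:=J^{\otimes4}(\bar g\otimes c). \tag{12}
$$
From now on, restrict $J$ to $\mathbb R^n\otimes\mathcal V$. By Lemma 4.3 and (8), $(Y_0)_{(1)}$ has $nw$ singular values of order $n^{-1/2}$. Together with (11) and (12), this proves the first assertion.

**The empirical projection.** Put $\hat P=\hat J\hat J^\top$ and $\Theta=(\hat P-P)X_{(1)}$. Since $\hat PX_{(1)}$ is a best approximation of rank $nw$,
$$
\|\Theta\|_F^2\le2\langle(I-P)X_{(1)},\Theta\rangle\le\tilde O(k^{-1/2})\|\Theta\|_F .
$$
The second inequality uses (11) and $\operatorname{rank}\Theta\le2nw$. By antisymmetry the same bound holds on each leg. Replacing one leg at a time gives $\hat P^{\otimes4}X\approx P^{\otimes4}X\approx Y_0$.

Hence $(I-\hat P)(Y_0)_{(1)}\approx0$, and so $\|(I-\hat P)J\|_F=\tilde O(\sqrt{n/k})$. The square matrix $\hat J^\top J$ is within this distance of its orthogonal polar factor. Now (9) finishes the proof. ∎

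### 6.2 Removing the multiplicity

**Lemma 6.4 (Splitting).** *From an encoding of multiplicity $j\ge2$ one can compute, in polynomial time, an encoding of multiplicity $j'$ with $1\le j'<j$.*

*Proof.* The procedure is equivariant under changes of basis, so we analyze it with $O=I$. Write $c'=c|_{\mathcal V'}$ and $Y_0=\bar g\otimes c'$.

The matrix $Y_{(12)}$ is symmetric, and the entries of $\mathcal E_Y$ are a rearrangement of those of $Y_{(12)}^2$. Let $\lambda=(\log n)/n$, and let $\hat{\mathcal E}$ be the same rearrangement of $n\min(Y_{(12)}^2,\lambda^2)$.

The function $\min(x^2,\lambda^2)$ is $2\lambda$-Lipschitz, also on symmetric matrices in Frobenius norm. By Lemma 4.3 it agrees with $x^2$ on the spectrum of $(Y_0)_{(12)}$. So $\hat{\mathcal E}\approx n\mathcal E_{Y_0}=n\mathcal E_{\bar g}\otimes\mathcal E_{c'}$. Let $\mathcal P$ be the projection onto multiples of $I_n$. Lemma 4.3 then gives
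$$
\|\hat{\mathcal E}-\mathcal P\otimes\mathcal E_{c'}\|=\tilde O(k^{-1/2}). \tag{13}
$$

We show that $\mathcal E_{c'}$ has a nontrivial traceless part. Take orthonormal $u,u'\in\mathcal V'$, and put
$$
M_1=uu^\top-u'u'^\top,\qquad M_2=uu'^\top+u'u^\top .
$$
Every symmetric $S$ satisfies $\sum_{i=1}^2\operatorname{tr}(M_iSM_iS)=(u^\top Su+u'^\top Su')^2$. Also $\mathcal E_{c'}(M)=\sum_SSMS$, summed over the slices $S=c'(\cdot,\cdot,x,y)$ with $x,y$ in an orthonormal basis containing $u$. Keeping only $x=y=u$ and using (8),
$$
\sum_{i=1}^2\langle M_i,\mathcal E_{c'}(M_i)\rangle\ge\alpha^2 .
$$
So the compression of $\mathcal E_{c'}$ to traceless symmetric matrices has norm at least $\alpha^2/4$.

Compress $\hat{\mathcal E}$ to traceless symmetric matrices, and let $M$ be a top left singular vector. By (13), $M\approx n^{-1/2}I_n\otimes M_0$ for some traceless symmetric $M_0$ with $\|M_0\|_F=1$. Two consecutive eigenvalues of $M_0$ must differ by at least $j^{-3/2}$.

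Sort the eigenvalues of $\sqrt nM$ and average them in consecutive runs of $n$. By the Hoffman–Wielandt inequality, this gives the eigenvalues of $M_0$ up to $o(1)$. Let $j'$ be the position of the largest gap between the averages. Let the columns of $\hat J$ be the top $nj'$ eigenvectors of $M$.

By (F3), after an orthogonal change of basis, $\hat J$ is within $\tilde O(\sqrt{n/k})$ of the inclusion of $\mathbb R^n\otimes\mathcal V''$. Here $\mathcal V''$ is spanned by the top $j'$ eigenvectors of $M_0$. By (9), $(\hat J^\top)^{\otimes4}Y$ is an encoding of multiplicity $j'$. ∎

### 6.3 Proof of the main theorem

*Proof of Theorem 1.1.* **Measurements.** Estimate $\mu_S$ to accuracy $n^{-d/2}$ for every visible $S$ with $|S|\le d$ and $|S|$ divisible by $4$. By Hoeffding's inequality, $O(k^dn^d\log(k/\zeta))$ copies suffice. A cumulant is a fixed polynomial in these bounded numbers, so we obtain $\hat\kappa$ with error $O(n^{-d/2})$.

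**Reconstruction.** Form $X$ and apply Lemma 6.3, reading $w$ from the singular values. Then apply Lemma 6.4 at most $w-1$ times. The result is $Y\approx c_0\,O^{\otimes4}\bar g$, with a scalar $c_0\ge\alpha$ and $O\in O(n)$. Output the positive multiple $\hat g$ of $Y$ with $\sum_I\hat g_I^2=m$. Then $m^{-1/2}\|\hat g-O\cdot g\|_2=\tilde O(k^{-1/2})$.

Multiplying $O$ by at most $k$ reflections gives an $O'$ that fixes the visible coordinates, with $\|O-O'\|_F\le2\sqrt k$. As in (9), this changes the error by $\tilde O(\sqrt{k/n})$, which is $\tilde O(k^{-1/2})$ because $\delta\le1/2$.

**Running time.** We have $d=4\ell\le16+4/\delta$, and all matrices have dimension at most $k^d+n^{O(1)}$ for large $n$. Each step tolerates inverse-polynomial perturbations of its input, so spectral decompositions to polynomially many bits suffice. ∎

## 7 Lower bound

*Proof of Theorem 1.2.* Put $d=\lfloor3/\delta\rfloor$. By permutation symmetry and Lemma 3.1,
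$$
\mathbb E\sum_{S\subseteq[k],\,|S|>d}\mu_S^2\le\sum_{j>d}\Big(\frac kn\Big)^j\Big(\frac{en}j\Big)^{j/2}\le\sum_{j>d}n^{-j/4}\le2n^{-3/(4\delta)} .
$$
There are $O(n^3)$ visible sets with $|S|\le d$. Round their moments to accuracy $n^{-2-1/\delta}$. This gives a *code* with $e^{O(n^3\log n)}$ possible values.

We have $\rho_{[k]}=\sum_{S\subseteq[k]}\mu_S\Gamma_S$, and the normalized trace norm is at most the normalized Frobenius norm. Let $\tilde\rho$ be a state closest in trace norm to the truncated and rounded sum. It depends only on the code, and its expected trace distance from $\rho_{[k]}$ is $O(n^{-3/(8\delta)})$. So for a procedure using at most $n^{1/(3\delta)}$ copies, replacing $\rho_{[k]}$ by $\tilde\rho$ changes the success probability by $o(1)$.

Now fix an output $\hat g$ and a $1/100$-net of $O(n)$ in operator norm, of size $e^{O(n^2)}$. Except with probability $e^{-\Omega(m)}$, we have $\|g\|_2\le2\sqrt m$. On that event, success forces $\|g-O^{-1}\cdot\hat g\|_2\le0.6\sqrt m$ for some $O$ in the net. Every ball of this radius has Gaussian measure $e^{-\Omega(m)}$. So a fixed output succeeds with probability $e^{-\Omega(n^4)}$.

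After the replacement, the law of the output depends on $g$ only through the code. Summing over codes bounds the success probability by $e^{O(n^3\log n)-\Omega(n^4)}+o(1)=o(1)$. ∎

## A Concentration of the collective field

We prove Proposition 5.1. Reflection positivity first identifies the large-$n$ limit. A chessboard argument then bounds moments of order $\sqrt n$. Finally, stability of the limiting equation turns that bound into the sharp rate for fixed moments.

### A.1 The Schwinger–Dyson identity

A *polynomial* is a finite sum of integrals of monomials in the $\psi_a(t)$ against finite complex measures. Its norm $\|F\|$ is the infimum of the total mass over all such representations. Thus $|\langle F\rangle|\le\|F\|$. Degrees count the symbols $\psi$.

Write $*$ for composition of kernels on $[0,1]$, and take powers of kernels pointwise. Define
$$
Q(s,t)=\frac1n\sum_a\psi_a(s)\psi_a(t),\qquad E=Q-G_0-\beta^2\,G_0*Q^3*Q .
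$$
Let $\partial_{s,t}$ be the even derivation with $\partial_{s,t}\psi_a(u)=-G_0(s,u)\psi_a(t)$.

**Lemma A.1.** *Every polynomial $F$ satisfies $\langle E(s,t)F\rangle=\frac1n\langle\partial_{s,t}F\rangle$.*

*Proof.* Averaging (1) over $g$ gives $\langle F\rangle=[Fe^{\mathcal U}]_0/[e^{\mathcal U}]_0$, where $\mathcal U=\frac{\beta^2n}8\iint Q^4$. Apply Wick's rule to the first symbol of $\psi_a(s)\psi_a(t)Fe^{\mathcal U}$, and average over $a$. Contracting with $\psi_a(t)$ gives $G_0F$. Contracting with $e^{\mathcal U}$ gives $\beta^2(G_0*Q^3*Q)F$. Contracting with $F$ gives $\frac1n\partial_{s,t}F$. ∎

### A.2 Uniqueness of the limit

Let $\mathfrak P$ be the algebra of polynomials in abstract commuting variables $Q(s,t)$, antisymmetric and antiperiodic, normed in the same way. Let $\mathcal I$ be the ideal of integrals of multiples of the $E(s,t)$. Let $\mathfrak A$ be the Banach algebra obtained by completing $\mathfrak P$ and dividing by the closure of $\mathcal I$. All functionals below commute with integrals.

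The polynomial $(Q-G_0-E)(s,t)$ is $2\beta^2$-Lipschitz in $s$, in norm. By antisymmetry, $Q-G_0$ is therefore Lipschitz in both variables up to terms $\pm E$. We call this the *Lipschitz property*. It shows that integrals in $\mathfrak A$ are limits of Riemann sums.

**Lemma A.2.** *The map $(s,t)\mapsto Q(s,t)\in\mathfrak A$ is real analytic on the strip $s<t<s+1$.*

*Proof.* In $\mathfrak A$,
$$
\partial_sQ(s,t)=-2\beta^2\int_s^tQ(s,u)^3Q(u,t)\,du+2\beta^2\int_t^{s+1}Q(s,u)^3Q(t,u)\,du. \tag{14}
$$
The identity $Q(s,t)=Q(t,s+1)$ gives a formula of the same kind for $\partial_t$. Substitute $u=s+\xi(t-s)$ in the first integral and $u=t+\xi(s+1-t)$ in the second. All arguments become affine maps of the strip into itself, with Lipschitz constant at most $1$ in the maximum norm. By induction $Q$ is smooth.

Let $A_j$ be the supremum norm of its $j$th derivative. The series $A(z)=\sum_jA_jz^j/j!$ satisfies $A(0)\le1$ and, coefficient by coefficient, $A'\le8\beta^2(1+2z)A^4$. The corresponding differential equation has a solution analytic at $0$, which majorizes $A$. ∎

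By the Hahn–Banach theorem, the $Q(x)$ with $x$ in any open set of chords have the same closed span as all the $Q(x)$. In particular, the polynomials supported in any interval of times are dense in $\mathfrak A$.

Let $\theta_u$ be the antilinear, order-reversing map with $\theta_u\psi_a(t)=\psi_a(2u-t)$. It acts on $\mathfrak P$ by $\theta_uQ(s,t)=Q(2u-t,2u-s)$, and it preserves $\mathcal I$.

For a monomial $F$ with times in an interval, let $\operatorname{Op}(F)$ be the time-ordered product of its Majoranas and the factors $e^{-\tau\beta H}$ that fill the interval. Reflection takes $\operatorname{Op}(F)$ to its adjoint. Hence
$$
\langle F\,\theta_uF\rangle\ge0\qquad\text{if }F\text{ is supported in }(u-\tfrac12,u). \tag{15}
$$

Fix an integer $N>16\beta^2+1$ and put $h=1/(2N)$. Call a functional $\phi$ on $\mathfrak P$ *reflection positive* if, for $u\in\{\frac12,\frac12+h\}$,
$$
\phi(F\,\theta_uF)\ge0,\qquad\phi\Big(F\,\theta_uF\sum_{i,j}z_i\bar z_jQ(t_i,2u-t_j)\Big)\ge0 \tag{16}
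$$
whenever $F$ and the $t_i$ lie in $(u-\frac12,u)$. The functional $\langle\cdot\rangle$ is reflection positive: apply (15) to $F$ and to $F\sum_iz_i\psi_a(t_i)$.

For a function $\varphi$ on $(0,1)$, write $\hat\varphi(\nu)=\int_0^1\varphi(t)\sin(\nu t)dt$, with $\nu\in\{\pi,3\pi,\dots\}$.

**Lemma A.3.** *There is a unique real, antisymmetric, antiperiodic, translation-invariant solution of*
$$
G=G_0+\beta^2G_0*G^3*G
$$
*with $|G|\le1$ and $\hat G\ge0$. It satisfies $G>0$ on $(0,1)$ and $\hat G>0$. Every bounded reflection positive functional on $\mathfrak A$ is a multiple of evaluation at $G$.*

*Proof.* For such kernels $G(1-t)=G(t)$, and the equation reads $1/\hat G=\nu/2+\beta^2\widehat{G^3}$. Two solutions therefore satisfy
$$
\hat G_1-\hat G_2=-\beta^2\hat G_1\hat G_2\big(\widehat{G_1^3}-\widehat{G_2^3}\big).
$$
By Parseval's identity, $\int(G_1-G_2)(G_1^3-G_2^3)\le0$. So $G_1=G_2$.

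Let $\phi$ be bounded and reflection positive. By density, (16) holds for all $F\in\mathfrak A$. By (F5), $\phi$ is a positive mixture of $\theta_{1/2}$-Hermitian characters. Each character is evaluation at a complex solution $G'(s,t)$ with $|G'|\le1$.

Let $\mathsf T$ be translation by $2h=1/N$. Then $\mathsf T^N=1$ on $\mathfrak A$, and $\theta_{1/2+h}=\theta_{1/2}\mathsf T^{-1}$. If $\mathsf TF=\xi F$, then
$$
0\le\phi(F\,\theta_{1/2+h}F)=\xi\int|F(G')|^2 .
$$
So $F(G')=0$ almost everywhere when $\xi\ne1$. Since $\mathfrak A$ is separable, almost every $G'$ is invariant under $\mathsf T$.

For such a $G'$ and any $u$, put $\Psi(s,t)=G'(s+u,t+u)-G'(s,t)$. By (14), $|(\partial_s+\partial_t)\Psi|\le16\beta^2\sup|\Psi|$. Along each diagonal, $\Psi$ has period $1/N$ and mean zero. Hence $\sup|\Psi|\le16\beta^2\sup|\Psi|/N$, and $\Psi=0$. So $G'$ is translation invariant. Since its character is Hermitian, $G'$ is real.

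The second inequality in (16) and the Stone–Weierstrass theorem show that, almost everywhere, all matrices $[G'(t_i+t_j)]$ with $t_i\in(0,\frac12)$ are positive semidefinite. By (F4), $G'(t)=\int e^{-\lambda t}d\varrho(\lambda)$, and $\varrho\ne0$ because $G'(0+)=1$. Thus $G'>0$ and
$$
\hat G'(\nu)=\int\frac{\nu(1+e^{-\lambda})}{\nu^2+\lambda^2}\,d\varrho(\lambda)>0 .
$$

It remains to produce one nonzero $\phi$. Suppose $\phi_j$ are reflection positive and that, in each fixed degree,
$$
|\phi_j(F)|\le\|F\|\ \text{ for large }j,\qquad\sup_x|\phi_j(E(x)F)|\le o(1)\|F\|. \tag{17}
$$
By the Lipschitz property, the functions $\phi_j(\prod_i(Q-G_0)(x_i))$ are bounded and asymptotically equicontinuous. A subsequence converges uniformly in each degree to a bounded reflection positive functional on $\mathfrak A$. By Lemma A.1, this applies to $\langle\cdot\rangle$ as $n\to\infty$, and the limit has $\phi(1)=1$. ∎

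Put $D=Q-G$. Every sequence satisfying (17) tends to zero uniformly on products of $2N$ factors $D$. This has the following finite form.

**Corollary A.4.** *For every $\varepsilon>0$ there is an $L$ with the following property. Let $\phi$ be reflection positive and let $\Lambda\ge0$. Suppose $|\phi(F)|\le\Lambda\|F\|$ and $|\phi(E(x)F)|\le\Lambda\|F\|/L$ for all $x$ and all $F$ of degree at most $L$. Then $|\phi(D(x_1)\cdots D(x_{2N}))|\le\varepsilon\Lambda$ for all chords.*

### A.3 High moments

Let $\mathcal N\subset\mathfrak P$ be a family of bounded degree and norm. Call it *negligible* if, for all $\varepsilon,K>0$ and all large $n$,
$$
|\langle F_1\cdots F_pF\rangle|\le\varepsilon^{\sqrt n}
$$
whenever $F_i\in\mathcal N$, $\sqrt n/K\le p\le K\sqrt n$, $\|F\|\le1$ and $\deg F\le K\sqrt n$.

Negligibility is preserved by finite unions, by multiplication with polynomials of bounded degree and norm, and by linear combinations of bounded total mass. To see this, expand the product and note that one of the original families supplies a constant fraction of the factors in each term.

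It is also preserved by uniform approximation in norm. Write $F_i=F_i'+F_i''$, where $F_i'$ lies in a negligible family and $\|F_i''\|\le\gamma\le1$. The terms with at least $p/2$ factors $F_i'$ obey the required bound. The others total at most $C^p\gamma^{p/2}$, with $C$ independent of $\gamma$.

The family $\{E(x)\}$ is negligible. Indeed, each use of Lemma A.1 consumes at most two factors $E$ and gains $O(n^{-1/2})$.

**Lemma A.5.** *The family $\{D(x)\}$ is negligible.*

*Proof.* Divide the circle into $2N$ cells of length $h$. For $X$ of definite parity supported in $(0,h)$, put $X_1=X$, $X_{j+1}=\theta_{jh}X_j$ and $\operatorname{Ch}(X)=X_1\cdots X_{2N}$. Then
$$
\langle\operatorname{Ch}(X)\rangle=\mathbb E\operatorname{Tr}\big(\operatorname{Op}(X)\operatorname{Op}(X)^\dagger\big)^N\big/\mathbb EZ .
$$
Hölder's inequality gives the chessboard estimate. It says that a product with one factor in each cell has expectation bounded, in modulus, by the geometric mean of these quantities for its factors.

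Define
$$
B(p,l)=\sup\big\langle\operatorname{Ch}\big(D(x_1)\cdots D(x_p)Y\big)\big\rangle,
$$
over chords in $(0,h)$ and monomials $Y$ in $(0,h)$ of degree at most $l$. Then $B(0,l)\le1$ and $B(p,l)\le4^NB(p-1,l+2)$.

Fix such an $X=D(x_1)\cdots D(x_p)Y$ with $p\ge1$, and put $\phi(F)=\langle\operatorname{Ch}(X)F\rangle$. For both values of $u$ in (16), $\operatorname{Ch}(X)$ has the form $F'\theta_uF'$ with $F'$ supported in $(u-\frac12,u)$. For $u=\frac12+h$, the sign from antiperiodicity cancels the sign from moving $X_1$ to the end. So $\phi$ is reflection positive, by (15).

Let $\deg F\le L$. Distribute the symbols of each monomial of $F$ among the cells. Symbols on a cell boundary are handled by perturbing their times and averaging. The chessboard estimate and Lemma A.1 give
$$
|\phi(F)|\le B(p,l+L)\|F\|,\qquad|\phi(E(x)F)|\le C\,\frac{p+l+L}n\,B(p-1,l+L+4)\|F\| .
$$
The second bound holds because the derivation alters at most one factor $D$.

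Now $\operatorname{Ch}(D(x)X)$ equals $\operatorname{Ch}(X)$ times $2N$ factors $D$. Fix $\varepsilon<1/2$ and take $L$ from Corollary A.4. For $p+l\le n^{2/3}$ and large $n$, we get
$$
B(p+1,l)\le\varepsilon B(p,l+L)+\varepsilon^2B(p-1,l+L+4).
$$
By induction, $B(p,l)\le4^N(2\varepsilon)^{p-1}$ whenever $p,l=O(\sqrt n)$. One more chessboard estimate shows that the $D(x)$ with $x$ in the first cell form a negligible family.

Finally, $D$ is analytic in $\mathfrak A$ by Lemma A.2. So each $D(x)$ is within any $\gamma>0$ of a linear combination of first-cell factors $D$ plus an element of $\mathcal I$. A finite net of chords and the Lipschitz property make these representations uniformly bounded in $x$. The closure properties above finish the proof. ∎

### A.4 The sharp rate

Let $a_p=\sup|\langle D(x_1)\cdots D(x_p)\rangle|$, with $a_0=1$. The ladder operator [MS16] is
$$
\mathcal KF=3\beta^2\,G*(G^2F)*G,
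$$
acting on antisymmetric functions in $L^2([0,1]^2)$, extended antiperiodically. Its kernel is bounded. So if $1-\mathcal K$ is invertible on $L^2$, the inverse is also bounded in the supremum norm.

**Lemma A.6.** *If $1-\mathcal K$ is invertible, then $a_p=O(n^{-p/2})$ for each fixed $p$. Moreover $n\langle D(x)D(y)\rangle$ converges uniformly to $\mathcal F=(1-\mathcal K)^{-1}\mathcal F_0$, where*
$$
\mathcal F_0(s,t;s',t')=G(s,t')G(t,s')-G(s,s')G(t,t').
$$

*Proof.* Transposing the equation for $G$ gives $G=G_0+\beta^2G*G^3*G_0$. Expand $E$ around $G$ and use this identity to obtain
$$
(1-\mathcal K)D=E+\beta^2G*G^3*E+(\text{terms of order }2,3,4\text{ in }D). \tag{18}
$$
Multiply by $p-1$ further factors $D$ and apply Lemma A.1. With $C\ge1$ independent of $p$ and $n$,
$$
a_p\le C(a_{p+1}+a_{p+2}+a_{p+3})+C\,\frac{p-1}n(a_{p-1}+a_{p-2}),\qquad p\ge1. \tag{19}
$$
Let $P=\lceil\sqrt n\rceil$ and
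$$
b_p=(8Cp/n)^{p/2}+2^{-P}(12C)^{-p}.
$$
For $1\le p\le P$ and large $n$, substituting $b$ into the right side of (19) gives at most $b_p/2$. Also $a_p\le b_p$ for $p=0$ and, by Lemma A.5, for $P<p\le P+3$. Considering the largest ratio $a_p/b_p$ shows that $a_p\le b_p$ for all $p\le P$. This proves the first claim.

For the second, multiply (18) by $nD(y)$. By Lemma A.1 the terms with $E$ give $\mathcal F_0+O(a_1)$. The other terms give $O(n(a_3+a_4+a_5))=O(n^{-1/2})$. ∎

**Lemma A.7.** *The operator $1-\mathcal K$ is invertible for every $\beta>0$.*

*Proof.* By uniqueness and the Arzelà–Ascoli theorem, $G$ depends continuously on $\beta$, and so does $\mathcal K$. The claim holds when $3\beta^2<1$. Suppose it first fails at $\beta_*$, and let $\mathcal Z=\ker(1-\mathcal K)$ there. This space is finite dimensional and invariant under translations.

A real translation-invariant $F\in\mathcal Z$ satisfies $\hat F=-3\beta^2\hat G^2\,\widehat{G^2F}$. Hence $\int G^2F^2\le0$ and $F=0$. It follows that for every $F\in\mathcal Z$, the function $u\mapsto F(s+u,t+u)$ is a trigonometric polynomial with no constant term.

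As operators, $\mathcal K=\frac32\beta^2\mathcal F_0G^2$, so $(1-\mathcal K)^{-1}=1+\frac32\beta^2\mathcal FG^2$. Therefore $\|\mathcal F\|_{L^2}\to\infty$ as $\beta\uparrow\beta_*$. Since $\mathcal F$ is symmetric in its two chords,
$$
\mathcal F=\mathcal F_0+(\mathcal K\otimes1)\mathcal F_0+(\mathcal K\otimes\mathcal K)\mathcal F .
$$
The operators $\mathcal K\otimes\mathcal K$ take $L^2$-bounded sets to bounded equicontinuous sets. So along a subsequence, $\mathcal F/\|\mathcal F\|_{L^2}$ converges uniformly to a nonzero continuous $\mathcal F_*\in\mathcal Z\otimes\mathcal Z$.

Write $\theta(s,t)=(1-t,1-s)$. By (15) and Lemma A.6, $\mathcal F_*(x,\theta y)$ is a positive semidefinite kernel on chords in $(0,\frac12)$. Fix such a chord $x$ and put $\varphi(u)=\mathcal F_*(x+u,\theta x)$. By translation invariance, $[\varphi(u_i+u_j)]$ is positive semidefinite for small $u_i$. By (F4) and analytic continuation, $\varphi$ is bounded on the imaginary axis. A trigonometric polynomial with no constant term that is bounded there must vanish.

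So $\mathcal F_*(x,\theta x)=0$, and Cauchy–Schwarz gives $\mathcal F_*(x,\theta y)=0$ for all chords $x,y$ in $(0,\frac12)$. Since $\mathcal F_*$ is a trigonometric polynomial under translation of either chord, it vanishes whenever both chords span less than half the circle. By continuity $\mathcal F_*=0$, a contradiction. ∎

### A.5 Proof of Proposition 5.1

The properties of $G$ follow from Lemma A.3, since its integral operator has eigenvalues $\pm i\hat G(\nu)\ne0$.

Put $\xi_a(s,t)=\psi_a(s)\psi_a(t)-G(s,t)$ and $\Delta_p(x_1,\dots,x_p)=\langle\prod_{a=1}^p\xi_a(x_a)\rangle$. The expansion of $C_p$ is then immediate. It remains to bound $\tilde a_p=\sup|\Delta_p|$. We have
$$
\langle D(x_1)\cdots D(x_p)\rangle=n^{-p}\sum_{i_1,\dots,i_p}\langle\xi_{i_1}(x_1)\cdots\xi_{i_p}(x_p)\rangle .
$$
Tuples of distinct indices contribute $(1+O(1/n))\Delta_p$. Tuples in which exactly $j\ge2$ positions carry a repeated index have total weight $O(n^{-j/2})$.

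For such a tuple, expand those $j$ factors. Use (2) to rewrite them as a bounded combination of products of at most $j$ pairs with fresh, distinct indices, and center these pairs again. The other $p-j$ factors are unchanged. So the term is at most $C\max_{p-j\le q\le p}\tilde a_q$, and
$$
\tilde a_p\le2a_p+C\sum_{j=2}^pn^{-j/2}\max_{p-j\le q\le p}\tilde a_q .
$$
The terms with $q=p$ can be absorbed into the left side. Lemmas A.6 and A.7 and induction on $p$ give $\tilde a_p=O(n^{-p/2})$. ∎
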